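# Sharp Hessian perturbation bounds for finite blocks of directional discrete-gradient updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Step sizes for a block of $s$ directional Itoh–Abe updates can be designed on a quadratic model. If the model Hessian has relative error $\delta$, the known bound on the change in worst-case energy amplification is of order $s\delta$. We determine how far this bound can be improved when $\delta\le1/2$ and every step is within a factor $K$ of the model's line-minimisation step. For arbitrary directions, the factor $s$ can be replaced by $\min\{s,\sqrt{Ks}\}$. For $s\ge12$, this order is attained in three dimensions by a block that solves the model exactly. For cyclic coordinates in $\mathbb R^n$, the factor can be replaced by $nK$, independently of the block length and the condition number. This order is attained for every $n\ge5$ by sufficiently long blocks. Both upper bounds hold globally for nonquadratic $C^2$ objectives whose Hessian stays within relative distance $\delta$ of the model. For quadratic objectives and coordinates visited in arbitrary order, a bound independent of length and conditioning still exists, but for fixed $K$ its best constant grows doubly exponentially in $n$.

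**Keywords:** Discrete gradient, Itoh–Abe method, Successive overrelaxation, Relaxed projections, Perturbation bounds

**MSC Classification:** 65K05, 65F10, 90C25

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}V(x),\tag{1.1}$$

where $V\in C^2(\mathbb R^n)$ and the curvature of $V$ is known through a model $B=B^{\mathsf T}\succ0$ satisfying

$$(1-\delta)B\preceq\nabla^2V(x)\preceq(1+\delta)B\quad(x\in\mathbb R^n),\qquad 0<\delta\le\tfrac12.\tag{1.2}$$

The minimiser is denoted by $x_*$ and the minimum by $V_*$. No bound on the condition number of $B$ is assumed.

Yang [1] selects the steps in a block of $s$ directional updates by minimising the worst-case energy-norm amplification $Q_B$ of the model. When $V$ is quadratic with Hessian $H$, the design is justified by the estimate [1, Theorem 4.5]

$$|Q_H-Q_B|\le\min\left\{1,\frac{3s\delta}{2(1-\delta)}\right\}.\tag{1.3}$$

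Two limitations are noted in [1, Section 6.4]. The estimate gives no information once $s\delta$ is large, and it does not cover curvature that varies along the trajectory. We ask how accurate the model really has to be.

### 1.1 Discrete-gradient blocks

Fix unit directions $d_1,\dots,d_s$ and positive steps $\tau_1,\dots,\tau_s$. The directional Itoh–Abe update [2, 3] is

$$x_i=x_{i-1}+\tau_i\beta_id_i,\qquad \beta_i=-\int_0^1d_i^{\mathsf T}\nabla V(x_{i-1}+t\tau_i\beta_id_i)\,dt.\tag{1.4}$$

By convexity, the right-hand side of the second equation is continuous and nonincreasing in $\beta_i$, so there is exactly one solution. We write $T_V(x_0)=x_s$ for the block map. For a quadratic objective and coordinate directions, (1.4) is successive overrelaxation (SOR) with one relaxation parameter per update [4].

### 1.2 Related work

Worst-case convergence rates of SOR and cyclic coordinate descent were studied by Oswald [5] and by Sun and Ye [6]. Those results bound the rate for one matrix, whereas we compare the amplifications for two nearby matrices. Our cyclic example starts from the nearly rank-one Hessians used in [6]. Sensitivity to Hessian variation has also been studied for Chebyshev-type methods [7].

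For products of projections, telescoping gives a perturbation bound proportional to the number of factors, as in (1.3) and [8, Lemma 1.3]. Güntürk and Thao [9] bound the length of an orbit of relaxed projections uniformly in the number of factors. Their constant depends on the angles between the subspaces, and hence here on the conditioning of $B$. Kirchheim, Kopecká and Müller [10, 11] bound distances along an orbit independently of these angles. We know of no earlier perturbation bound that is uniform in both the number of factors and the angles.

Several ideas in the proofs have precedents. The use of a Whitney extension whose gradient is tangent to prescribed subspaces comes from [11]. Turning a vector by closely spaced projections, and emulating these by long words in a few projections, are central to [8] and the work cited there. The potential in Appendix B was motivated by the half-order time regularity of parabolic equations [12]. The averaging in Appendix D.1 is a form of backwards analysis [13], and Appendix D.2 encodes arithmetic by sums and intersections of subspaces in the manner of von Staudt.

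### 1.3 Contributions and organization

We work under (1.2) with the independent-stage step set of [1], in which each step is within a factor $K$ of the model's line-minimisation step.

For arbitrary directions, we replace $s$ in (1.3) by a constant multiple of $\min\{s,\sqrt{Ks}\}$, and give a matching example in $\mathbb R^3$ for $s\ge12$. For repeated sweeps through $N$ directions, we replace it by a constant multiple of $NK$, and give a matching example with cyclic coordinates for $N=n\ge5$. These two upper bounds also cover nonquadratic objectives.

For quadratic objectives and coordinates in arbitrary order, we prove upper and lower bounds that are both doubly exponential in $n$. Thus the order of the updates alone can raise the worst-case sensitivity of Gauss–Seidel iteration from linear to doubly exponential in the dimension.

Section 2 recalls two standard results, and Section 3 expresses the perturbation error as a sum along two trajectories. The theorems are stated in Section 4 and discussed in Sections 5 and 6. Appendices A–E contain the proofs.

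## 2 Preliminaries on projections and extension

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|x\|_B=|B^{1/2}x|$. The letter $c$ denotes a positive absolute constant. For a subspace $L$ of a finite-dimensional inner product space, $\Pi_L$ is the *projection along* $L$, that is, the orthogonal projection onto $L^\perp$.

**Theorem 2.1 (Cyclic projections)** [14] *For subspaces $L_1,\dots,L_p$, the powers of $\Pi_{L_p}\cdots\Pi_{L_1}$ converge to $\Pi_{L_1+\dots+L_p}$.*

The next statement is the case of Wells's extension theorem in which the prescribed function values vanish.

**Theorem 2.2 (Extension of a gradient)** [15], [16, Theorem 3.4] *Let $\mathcal C\subset\mathbb R^D$ and $M>0$. Suppose that $g:\mathcal C\to\mathbb R^D$ satisfies*

$$\tfrac12\left|\langle g(p)+g(q),q-p\rangle\right|+\frac{|g(p)-g(q)|^2}{4M}\le\frac M4|p-q|^2\qquad(p,q\in\mathcal C).\tag{2.1}$$

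*Then there is $\psi\in C^1(\mathbb R^D)$ with $M$-Lipschitz gradient such that $\psi=0$ and $\nabla\psi=g$ on $\mathcal C$.*

## 3 Finite-block sensitivity

### 3.1 Admissible steps and nonlinear amplification

Define

$$\sigma_i=\frac{\tau_i\,d_i^{\mathsf T}Bd_i}{2},\qquad r_i=\frac{1-\sigma_i}{1+\sigma_i},\qquad u_i=\frac{B^{1/2}d_i}{|B^{1/2}d_i|},\qquad A_i=I-(1-r_i)u_iu_i^{\mathsf T}.$$

In the coordinates $z=B^{1/2}(x-x_*)$, the block acts on the quadratic model as $S=A_s\cdots A_1$, and $Q_B=\|S\|$. The value $\sigma_i=1$ gives exact line minimisation on the model.

**Definition 3.1 (Admissible steps)** Let $K\ge1$. The steps are *admissible* if $1/K\le\sigma_i\le K$ for every $i$.

This is the condition $|r_i|\le\eta$ of [1], with $K=(1+\eta)/(1-\eta)$. For coordinate directions, $K=1$ gives Gauss–Seidel iteration on the model.

**Definition 3.2 (Amplification and deviation)** With $z_i=B^{1/2}(x_i-x_*)$, set

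$$Q_V=\sup_{x_0\ne x_*}\left(\frac{V(x_s)-V_*}{V(x_0)-V_*}\right)^{1/2},\qquad \Delta_V=\sup_{z_0\ne0}\frac{|z_s-Sz_0|}{|z_0|}.$$

If $V$ is quadratic with Hessian $H$, then $Q_V$ is the amplification $Q_H$ of [1]. The same directions and steps are used for $V$ and for the model.

### 3.2 A forward–backward identity

Put $W(z)=V(x)-V_*$ and $f(z)=\nabla W(z)-z$. Then $f(0)=0$ and $\|Df\|\le\delta$. Write

$$z_i=z_{i-1}+a_iu_i,\qquad \bar f_i=\int_0^1f(z_{i-1}+ta_iu_i)\,dt.$$

Given a unit vector $y_s$, run the model stages in reverse order:

$$y_{i-1}=A_iy_i=y_i+b_iu_i.$$

Replacing $W$ by $\rho^{-2}W(\rho\,\cdot)$ preserves the hypotheses and rescales the trajectory. It therefore suffices to consider $|z_0|=1$.

**Lemma 3.3 (Perturbation identity)** *Assume (1.2) and $|z_0|=|y_s|=1$. Then*

$$\mathcal I:=y_s^{\mathsf T}(z_s-Sz_0)=\sum_{i=1}^s(y_{i-1}-y_i)^{\mathsf T}\bar f_i.\tag{3.1}$$

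*Moreover,*

$$\sum_i\frac{a_i^2}{\sigma_i}\le\frac32,\qquad\sum_i\frac{b_i^2}{\sigma_i}\le1,\qquad W(z_i)\le\frac34,\qquad|z_i|\le\sqrt3,\qquad|y_i|\le1,\tag{3.2}$$

*and*

$$|Q_V-Q_B|\le\Delta_V+2\delta.\tag{3.3}$$

The sum (3.1) is the integral of $-f(z)^{\mathsf T}dy$ along the polygon with vertices $(z_i,y_i)$. Sensitivity is therefore governed by how much area this polygon can enclose under the dissipation bounds (3.2). Table 1 summarises the answer.

**Table 1** Smallest $C$ for which $|Q_H-Q_B|\le C\delta$ throughout each class, under (1.2) and with admissible steps

| Directions | Range | Best constant |
|---|---|---|
| Arbitrary | Fixed $s\ge12$, all $n$ | Of order $\min\{s,\sqrt{Ks}\}$ |
| Cyclic coordinates | Fixed $n\ge5$, all $s$ | Of order $nK$ |
| Coordinates in any order | Fixed $n\ge29$, all $s$ | Between $c\,2^{2^{\lfloor(n-29)/9\rfloor}}$ and $17K(2n^2)^{5\cdot4^n}$ |

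## 4 Main results

Throughout this section, $K\ge1$ and $0<\delta\le1/2$ are arbitrary. We call positive definite matrices $(B,H)$ a *$\delta$-pair* if $(1-\delta)B\preceq H\preceq(1+\delta)B$.

### 4.1 Arbitrary directions

Set $\Lambda_s=\min\{s,\sqrt{Ks}\}$.

**Theorem 4.1 (Sharp dependence on the block length)**

1. *Under (1.2), every block of $s$ stages with admissible steps satisfies*
$$\Delta_V\le4\Lambda_s\delta,\qquad|Q_V-Q_B|\le6\Lambda_s\delta.$$
2. *For every $s\ge12$, there are a $\delta$-pair in $\mathbb R^3$ and a block of $s$ stages with admissible steps such that*
$$Q_B=0,\qquad Q_H\ge c\min\{1,\Lambda_s\delta\}.$$

The proof is in Appendix A. The block in part 2 is a globally optimal design for the model. Taking $K\ge s$ shows that (1.3) has the correct order if the steps are unrestricted. For fixed $K$, the required model accuracy is of order $s^{-1/2}$.

### 4.2 Repeated sweeps

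A direction sequence *consists of sweeps of length $N$* if each successive group of $N$ stages is a permutation of one fixed list of $N$ directions. The final group may be incomplete. Cyclic and reshuffled coordinate orders are examples with $N=n$.

**Theorem 4.2 (Sharp length-independent bound for sweeps)**

1. *Assume (1.2), and let the directions consist of sweeps of length $N$. For every $s$ and all admissible steps,*
$$\Delta_V\le14NK\delta,\qquad|Q_V-Q_B|\le16NK\delta.$$
2. *For every $n\ge5$, there are a $\delta$-pair in $\mathbb R^n$ and a block of cyclic coordinate sweeps, with admissible steps and all $r_i$ equal, such that*
$$|Q_H-Q_B|\ge c\min\{1,nK\delta\}.$$

The two parts are proved in Appendices B and C. In part 1, the steps may vary freely within the admissible set from one sweep to the next.

### 4.3 Finitely many directions in arbitrary order

**Theorem 4.3 (Doubly exponential sensitivity)**

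1. *Let $(B,H)$ be a $\delta$-pair in $\mathbb R^n$. Every block with admissible steps that uses at most $N$ distinct directions satisfies*
$$|Q_H-Q_B|\le17K(2nN)^{5\cdot4^n}\delta.$$
2. *Let $n\ge29$ and $\ell=\lfloor(n-29)/9\rfloor$. There are a $\delta$-pair in $\mathbb R^n$ and a finite sequence of coordinate directions, with all $\sigma_i=1$, such that*
$$Q_H-Q_B\ge c\min\{1,2^{2^\ell}\delta\}.$$

The proof is in Appendix D.

### 4.4 Transfer of a design

**Corollary 4.4 (Transfer to the objective)** *Assume (1.2), fix the directions, and let $\mathcal E$ be any applicable upper bound on $|Q_V-Q_B|$ from Theorems 4.1–4.3. Suppose that $\widehat\tau$ minimises $Q_B$ over the admissible steps to within $\varepsilon$. Then*

$$Q_V(\widehat\tau)\le\inf_{\tau\ \mathrm{admissible}}Q_V(\tau)+2\mathcal E+\varepsilon.$$

*Repeating this block from any $x$ gives*

$$V(T_V^k(x))-V_*\le\big(Q_B(\widehat\tau)+\mathcal E\big)^{2k}\big(V(x)-V_*\big).$$

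Both statements follow directly because $\mathcal E$ is uniform over the admissible set. For cyclic coordinates, a model accuracy of order $1/(nK)$ therefore suffices to transfer a design of any length with a small absolute loss.

## 5 Discussion

### 5.1 Perturbation of the steps

The forward–backward argument also applies when the Hessian is fixed and the steps change.

**Proposition 5.1 (Sharp step sensitivity)** *For any $H\succ0$, any directions, and any positive step vectors $\tau,\tau'$,*

$$|Q_H(\tau)-Q_H(\tau')|\le\tfrac12\max_i|\log(\tau_i/\tau_i')|.$$

*The constant $1/2$ is optimal.*

The proof is in Appendix E. This removes the factor $s$ from the Lipschitz estimate for common-scale search in [1, Proposition 6.1].

Classical SOR fixes the relaxation parameter, so its steps depend on the diagonal of the Hessian. For a $\delta$-pair, this convention changes $Q_H$ by at most $\frac12|\log(1-\delta)|\le\delta$. In particular, the energy norms of $k$ cyclic Gauss–Seidel sweeps for $B$ and for $H$ differ by at most $17n\delta$, for every $k$.

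### 5.2 Scope of the bounds

The estimates concern absolute changes in amplification, and the numerical constants have not been optimised. The examples in Theorems 4.2 and 4.3 use limiting arguments, and we do not estimate their lengths or condition numbers. They do not exclude smaller constants for well-conditioned or sparse models. Theorem 4.3 is proved only for quadratic objectives, and its two bounds have different constants in the top exponent.

## 6 Conclusions and perspectives

For unrestricted steps, the linear dependence on $s$ in (1.3) is necessary. For admissible steps with fixed $K$, it becomes a square-root dependence, and it disappears for cyclic coordinates, where the best constant is of order $nK$ for $n\ge5$. Both improvements hold for all objectives satisfying (1.2). For quadratics, the dependence on $s$ disappears for every coordinate order, at a necessarily doubly exponential cost in $n$. It remains open whether this last bound extends to nonquadratic objectives.

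## Appendix A Arbitrary directions

### A.1 The identity and the upper bound

*Proof of Lemma 3.3.* In energy coordinates, (1.4) reads

$$\frac{a_i}{2\sigma_i}=-\int_0^1u_i^{\mathsf T}\nabla W(z_{i-1}+ta_iu_i)\,dt.\tag{A1}$$

Substituting $\nabla W(z)=z+f(z)$ gives $z_i=A_iz_{i-1}+(A_i-I)\bar f_i$. Since $A_i$ is symmetric,

$$y_i^{\mathsf T}z_i-y_{i-1}^{\mathsf T}z_{i-1}=(y_{i-1}-y_i)^{\mathsf T}\bar f_i.$$

Summation proves (3.1).

Multiplying (A1) by $a_i$ gives $W(z_{i-1})-W(z_i)=a_i^2/(2\sigma_i)$. Together with $|z|^2/4\le W(z)\le3|z|^2/4$, this proves the forward bounds in (3.2). The backward stages satisfy

$$\frac{b_i}{2\sigma_i}=-u_i^{\mathsf T}\frac{y_{i-1}+y_i}{2},\qquad|y_i|^2-|y_{i-1}|^2=\frac{b_i^2}{\sigma_i},\tag{A2}$$

which gives the remaining bounds.

Finally, $\widetilde Q=\sup|z_s|/|z_0|$ is within $\Delta_V$ of $Q_B$. It agrees with $Q_V$ up to a factor of at most $\sqrt{(1+\delta)/(1-\delta)}\le1+2\delta$. Since $Q_V\le1$, (3.3) follows. □

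*Proof of Theorem 4.1, part 1.* We have $|\bar f_i|\le\sqrt3\,\delta$ and $|b_i|\le2$. By (3.2) and the Cauchy–Schwarz inequality,

$$\sum_i|b_i|\le\min\{2s,\sqrt{Ks}\}\le2\Lambda_s.\tag{A3}$$

Thus $|\mathcal I|\le4\Lambda_s\delta$. Now apply (3.3). □

### A.2 Blocks built from half-turns

Take $B=I_3$. A *half-turn with factor* $\gamma\in(0,1]$ is a sequence of admissible stages, with directions in $\operatorname{span}\{e_1,e_3\}$, whose product $F$ satisfies $Fe_1=-\gamma e_1$. Let $F'$ be obtained by interchanging $e_1,e_2$ and reversing the order of the stages. Then $(F')^{\mathsf T}e_2=-\gamma e_2$. Every stage of $F$ fixes $e_2$, and every stage of $F'$ fixes $e_1$.

Suppose that $F$ has $m$ stages, $k\ge1$, and $s\ge2mk+4$. Form the following block.

1. Project along $e_2$ and then along $e_3$.
2. Apply $F'$ followed by $F$, a total of $k$ times.
3. Project along $e_1$, and then along $e_3$ until there are $s$ stages.

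**Lemma A.1 (Accumulation of model error)** *This block has $Q_B=0$. Suppose that $k\gamma^k\ge c_0\Lambda_s$ with $c_0>0$, and set*

$$\varepsilon=\min\left\{\delta,\frac{c_0}{16\Lambda_s}\right\},\qquad E=e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T},\qquad H=I+\varepsilon E.$$

*Then $Q_H\ge\frac{c_0}{3}\min\{\Lambda_s\delta,c_0/16\}$.*

*Proof.* The model product is $e_2e_2^{\mathsf T}(FF')^ke_1e_1^{\mathsf T}=0$. Take $z_0=e_1$ and $y_s=e_2$. By (3.1),

$$e_2^{\mathsf T}z_s=\varepsilon\sum_i(y_{i-1}-y_i)^{\mathsf T}E\,\frac{z_{i-1}+z_i}{2}.$$

Replace each $z_i$ by the model iterate $\widetilde z_i=A_i\cdots A_1e_1$. Part 1 of Theorem 4.1, applied to initial segments, gives $|z_i-\widetilde z_i|\le4\Lambda_s\varepsilon$. By (A3), the replacement changes the right-hand side by at most $8\Lambda_s^2\varepsilon^2$.

During the $j$th copy of $F'$, the model iterate is constant and equals $(-\gamma)^{j-1}e_1$. The differences $y_{i-1}-y_i$ over this copy sum to $-(1+\gamma)(-\gamma)^{k-j}e_2$. Each copy therefore contributes $-(1+\gamma)(-\gamma)^{k-1}$ to the sum. The first projection contributes $\gamma(-\gamma)^{k-1}$, and $y_i$ is unchanged at every other stage. The total has modulus

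$$\gamma^{k-1}\big(k(1+\gamma)-\gamma\big)\ge k\gamma^k.$$

Hence $|e_2^{\mathsf T}z_s|\ge c_0\Lambda_s\varepsilon-8\Lambda_s^2\varepsilon^2\ge c_0\Lambda_s\varepsilon/2$. Since $\|e_1\|_H=1$ and $\|z_s\|_H\ge|z_s|/\sqrt2$, the claim follows. □

*Proof of Theorem 4.1, part 2.* If $|z'|<|z|$, then (A1) shows that the model stage with direction parallel to $z'-z$ and

$$\sigma=\frac{|z'-z|^2}{|z|^2-|z'|^2}$$

maps $z$ to $z'$.

Let $m\ge3$ and $\varphi=\pi/m$. Turning a vector through $\varphi$ and multiplying its length by $\rho$ therefore requires

$$\sigma=\frac{1+\rho^2-2\rho\cos\varphi}{1-\rho^2}.$$

This expression equals one at $\rho=\cos\varphi$ and tends to infinity as $\rho\uparrow1$. Choose $\rho\in[\cos\varphi,1)$ for which it equals $K$. The numerator is at most $2-2\cos\varphi\le\varphi^2$, so $1-\rho^2\le\min\{3/4,\varphi^2/K\}$. As $1-t\ge e^{-2t}$ on $[0,3/4]$, we obtain $\rho\ge e^{-\varphi^2/K}$. Thus $m$ such stages form a half-turn with

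$$\gamma=\rho^m\ge e^{-\pi^2/(mK)}.$$

Choose

$$m=\max\{3,\lceil\sqrt{s/K}\,\rceil\},\qquad k=\lfloor(s-4)/(2m)\rfloor.$$

For $s\ge12$, we have $2m\le2\lceil\sqrt s\,\rceil\le s-4$, so $k\ge1$ and $k\ge(s-4)/(4m)\ge s/(6m)$. Since $m\le3s/\Lambda_s$, it follows that $k\ge\Lambda_s/18$. Also $k/(mK)\le s/(2m^2K)\le1/2$. Lemma A.1 applies with $c_0=e^{-\pi^2/2}/18$. □

## Appendix B The upper bound for repeated sweeps

*Proof of Theorem 4.2, part 1.* Let the columns of $U\in\mathbb R^{n\times N}$ be the vectors $u_i$ of one sweep, and put $G=UU^{\mathsf T}$. Set $m=\lfloor s/N\rfloor$, $Z_k=z_{kN}$, and $Y_k=y_{kN}$. For $0\le k\le m$, define

$$I_k=\{i\le s:kN<i\le(k+1)N\},\qquad D_k=\sum_{i\in I_k}\frac{a_i^2}{\sigma_i},\qquad D_k'=\sum_{i\in I_k}\frac{b_i^2}{\sigma_i}.$$

By (3.2),

$$\sum_k\sqrt{D_kD_k'}\le\sqrt{3/2}.\tag{B1}$$

For $k<m$, arrange the coefficients of sweep $k$ in the column order of $U$. This gives vectors $a^k,b^k$ with

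$$Z_{k+1}-Z_k=Ua^k,\quad Y_k-Y_{k+1}=Ub^k,\quad|a^k|^2\le KD_k,\quad|b^k|^2\le KD_k'.\tag{B2}$$

*Step 1: estimates within a sweep.* Over $I_k$, the forward and backward paths have lengths at most $\sqrt{NKD_k}$ and $\sqrt{NKD_k'}$. Replacing $\bar f_i$ by $f(Z_k)$ for $i\in I_k$ therefore changes (3.1) by at most $\delta NK\sqrt{D_kD_k'}$. After this replacement, the incomplete sweep contributes $(Y_m-y_s)^{\mathsf T}f(Z_m)$. Consequently,

$$\left|\mathcal I-\sum_{k<m}(Ub^k)^{\mathsf T}f(Z_k)\right|\le\delta\left(\sqrt{3/2}\,NK+2\sqrt3\right).\tag{B3}$$

Since $\nabla W$ is $3/2$-Lipschitz, (A1) gives

$$|u_i^{\mathsf T}\nabla W(Z_k)|\le\frac{|a_i|}{2\sigma_i}+\frac32\sqrt{NKD_k}\qquad(i\in I_k).$$

Take the Euclidean norm over $i\in I_k$ and use $\sigma_i\ge1/K$. The same argument applies to (A2). For $k<m$, we obtain

$$|U^{\mathsf T}\nabla W(Z_k)|\le2N\sqrt{KD_k},\qquad|U^{\mathsf T}Y_{k+1}|\le2N\sqrt{KD_k'}.\tag{B4}$$

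*Step 2: an auxiliary flow.* Let $\phi_t$ be the flow of $\dot z=-G\nabla W(z)$. It exists globally and does not increase $W$, so $|\phi_t(Z_k)|\le\sqrt3$ for $t\ge0$. We claim that

$$\int_0^\infty|\dot\phi_t(z)|^2dt\le|U^{\mathsf T}\nabla W(z)|^2,\qquad\int_0^\infty|\phi_t(z+Ua)-\phi_t(z)|^2dt\le|a|^2.\tag{B5}$$

The first inequality follows by integrating

$$\frac d{dt}|U^{\mathsf T}\nabla W(\phi_t)|^2=-2\dot\phi_t^{\mathsf T}\nabla^2W(\phi_t)\dot\phi_t\le-|\dot\phi_t|^2.$$

For the second, define $a(t)$ by $a(0)=a$ and

$$\dot a(t)=-U^{\mathsf T}\big[\nabla W(\phi_t(z+Ua))-\nabla W(\phi_t(z))\big].$$

The difference of the two trajectories is $Ua(t)$. Strong convexity gives $\frac d{dt}|a(t)|^2\le-|Ua(t)|^2$, which proves the claim.

Applied to the function $|z|^2/2$ in place of $W$, (B5) also yields

$$\int_0^\infty|Ge^{-tG}y|^2dt\le|U^{\mathsf T}y|^2,\qquad\int_0^\infty|e^{-tG}Ub|^2dt\le|b|^2.\tag{B6}$$

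*Step 3: a potential for the sum in (B3).* Define

$$\Phi(z,y)=\int_0^\infty(Ge^{-tG}y)^{\mathsf T}f(\phi_t(z))\,dt.$$

The matrix $G$ has at most $N$ positive eigenvalues. Expanding $y$ in an eigenbasis gives $\int_0^\infty|Ge^{-tG}y|\,dt\le\sqrt N|y|$. Therefore

$$|\Phi(Z_k,Y_k)|\le\sqrt{3N}\,\delta.\tag{B7}$$

By the Cauchy–Schwarz inequality, (B5), and (B6),

$$|\Phi(Z_{k+1},Y_{k+1})-\Phi(Z_k,Y_{k+1})|\le\delta\,|U^{\mathsf T}Y_{k+1}|\,|a^k|.$$

Since $Ub^k$ lies in the range of $G$, we have $e^{-tG}Ub^k\to0$. Integration by parts gives

$$\Phi(Z_k,Ub^k)=(Ub^k)^{\mathsf T}f(Z_k)+\int_0^\infty(e^{-tG}Ub^k)^{\mathsf T}Df(\phi_t(Z_k))\,\dot\phi_t(Z_k)\,dt.$$

The last integral has modulus at most $\delta|b^k|\,|U^{\mathsf T}\nabla W(Z_k)|$. As $\Phi$ is linear in $y$, (B2) and (B4) now imply

$$\left|(Ub^k)^{\mathsf T}f(Z_k)-\Phi(Z_k,Y_k)+\Phi(Z_{k+1},Y_{k+1})\right|\le4\delta NK\sqrt{D_kD_k'}.$$

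*Step 4: summation.* The potential terms telescope. Using (B1), (B3), and (B7),

$$|\mathcal I|\le\delta\left(5\sqrt{3/2}\,NK+2\sqrt{3N}+2\sqrt3\right)\le14NK\delta.$$

This bounds $\Delta_V$, and (3.3) completes the proof. □

## Appendix C The lower bound for cyclic coordinates

Let $\mathbf 1$ be the all-ones vector and let $\Sigma_{jl}=\operatorname{sign}(j-l)$. Define

$$M=\frac1{2K}I+\frac12(\mathbf 1\mathbf 1^{\mathsf T}+\Sigma),$$

and let $M_\perp$ be its compression to $\mathbf 1^\perp$. Both have positive definite symmetric part and are therefore invertible. For a positive definite operator $X$ on $\mathbf 1^\perp$, extended by $X\mathbf 1=0$, put

$$H_\varepsilon(X)=\mathbf 1\mathbf 1^{\mathsf T}+\varepsilon X.$$

**Lemma C.1 (Limit of many sweeps)** *Apply $\lfloor1/\varepsilon\rfloor$ identical cyclic sweeps to $H_\varepsilon(X)$, with coordinate steps $\tau_j(\varepsilon)\to2K$. As $\varepsilon\downarrow0$, the amplification converges to*

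$$\mathcal Q(X)=\left\|\exp\left(-X^{1/2}M_\perp^{-1}X^{1/2}\right)\right\|,$$

*where the exponential acts on $\mathbf 1^\perp$.*

*Proof.* Write $H=H_\varepsilon(X)$. By (1.4), one sweep has error matrix $I-M_\varepsilon^{-1}H$. Here $M_\varepsilon$ is lower triangular, agrees with $H$ below the diagonal, and has diagonal entries $1/\tau_j+H_{jj}/2$. Thus $M_\varepsilon\to M$.

Put $\nu=\sqrt\varepsilon$. In the splitting $\operatorname{span}\{\mathbf 1\}\oplus\mathbf 1^\perp$, the energy-coordinate sweep $S_\varepsilon$ satisfies

$$I-S_\varepsilon=H^{1/2}M_\varepsilon^{-1}H^{1/2}=\begin{pmatrix}\alpha&\nu p^{\mathsf T}\\ \nu q&\nu^2C\end{pmatrix},$$

where $\alpha,p,q,C$ converge as $\varepsilon\downarrow0$. At $\varepsilon=0$, each stage multiplies $\mathbf 1^{\mathsf T}x$ by $(1-K)/(1+K)$. Hence

$$1-\alpha\to1-\mathbf 1^{\mathsf T}M^{-1}\mathbf 1=\left(\frac{1-K}{1+K}\right)^n\in(-1,1).$$

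The block inversion formula gives $\Gamma:=C-qp^{\mathsf T}/\alpha\to X^{1/2}M_\perp^{-1}X^{1/2}$. Set

$$R=\begin{pmatrix}1&-\nu p^{\mathsf T}/\alpha\\ \nu q/\alpha&I\end{pmatrix}.$$

Direct multiplication shows that

$$R^{-1}S_\varepsilon R=\operatorname{diag}\left(1-\alpha-\varepsilon p^{\mathsf T}q/\alpha,\ I-\varepsilon\Gamma\right)+O(\nu^3).$$

The block diagonal matrix has norm at most $1+O(\varepsilon)$. The remainder therefore changes its $\lfloor1/\varepsilon\rfloor$th power by $O(\nu)$. Since $R\to I$, the lemma follows. □

*Proof of Theorem 4.2, part 2.* If $nK<3600$, take $B=I$, $H=(1+\delta)I$, and one sweep with all steps equal to $2$. Then $Q_B=0$ and $Q_H=\delta/(2+\delta)$, which suffices. Assume from now on that $nK\ge3600$.

*Step 1: two modes with equal frequency and different damping.* Let $v_k=n^{-1/2}(e^{2\pi\mathrm ijk/n})_{j=0}^{n-1}$ for $1\le k<n$. If $\xi^n=1$ and $\xi\ne1$, then

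$$\sum_{l<j}\xi^l-\sum_{l>j}\xi^l=\frac{\xi+1}{\xi-1}\xi^j-\frac2{\xi-1},$$

where $l$ ranges over $0,\dots,n-1$. Hence

$$M_\perp v_k=\frac{1-\mathrm i\rho_k}{2K}v_k,\qquad\rho_k=K\cot\frac{\pi k}n,\qquad\rho_1\ge\frac{nK}4\ge900.$$

Choose $\gamma_k=\gamma_{n-k}$ by

$$\gamma_1=1,\qquad\gamma_2=\frac{\rho_1}{\rho_2}=\frac2{1-\tan^2(\pi/n)}\in[2,5],\qquad\gamma_k=2\quad(3\le k\le n-3).$$

The formula $X_0v_k=\frac{\gamma_k(1+\rho_k^2)}{2K}v_k$ defines a real positive definite operator. The operator $\Gamma_0=X_0^{1/2}M_\perp^{-1}X_0^{1/2}$ has eigenvectors $v_k$ and eigenvalues $\gamma_k(1+\mathrm i\rho_k)$. Thus $\mathcal Q(X_0)=e^{-1}$, and the first two eigenvalues have the same imaginary part $\rho_1$.

*Step 2: coupling the two modes.* Let $E$ interchange $v_1$ with $v_2$, interchange $v_{n-1}$ with $v_{n-2}$, and annihilate the other $v_k$. It is real and symmetric, with norm one. For $0\le t<1$, set

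$$X_t=X_0^{1/2}(I+tE)X_0^{1/2},\qquad\Gamma_t=(I+tE)^{1/2}\Gamma_0(I+tE)^{1/2}.$$

The matrices $X_t^{1/2}$ and $(I+tE)^{1/2}X_0^{1/2}$ differ by a left orthogonal factor, so $\mathcal Q(X_t)=\|e^{-\Gamma_t}\|$.

Take $t_*=30/\rho_1\le1/30$. In the basis $(v_1\pm v_2)/\sqrt2$, the restriction of $\Gamma_{t_*}$ is

$$(g+\mathrm i\rho_1)I+Y+gt_*J,\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Y=\begin{pmatrix}30\mathrm i&h\\h&-30\mathrm i\end{pmatrix}.$$

Here $g=(1+\gamma_2)/2\in[3/2,3]$ and $h=\frac12(1-\gamma_2)\sqrt{1-t_*^2}\in[-2,2]$. With $\omega=\sqrt{900-h^2}$, we have $Y^2=-\omega^2I$ and

$$e^{-tY}=\cos(\omega t)I-\frac{\sin(\omega t)}\omega Y.$$

This differs from the unitary matrix $\cos(\omega t)I-\mathrm i\sin(\omega t)J$ by at most $(30-\omega+|h|)/\omega<0.1$. Thus $\|e^{-tY}\|\le1.1$ for all real $t$. Since $gt_*\le0.1$, variation of constants and Gronwall's inequality bound the norm of $e^{-\Gamma_{t_*}}$ on this plane by

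$$1.1\,e^{0.11}e^{-3/2}<0.28.$$

The conjugate plane has the same bound, and each remaining mode contributes $e^{-2}$. These invariant subspaces are mutually orthogonal. Therefore

$$\mathcal Q(X_0)-\mathcal Q(X_{t_*})>0.08.$$

*Step 3: selecting a $\delta$-pair.* Divide $[0,t_*]$ into $j=\lceil2t_*/\delta\rceil$ equal intervals. For one of them, say $[t,t']$,

$$|\mathcal Q(X_t)-\mathcal Q(X_{t'})|>\frac{0.08}j\ge0.04\min\left\{1,\frac{nK\delta}{240}\right\}.$$

Since $(t'-t)/(1-t)\le\delta$, the matrices $B=H_\varepsilon(X_t)$ and $H=H_\varepsilon(X_{t'})$ form a $\delta$-pair. Use the step $2K/B_{ll}$ for coordinate $l$, so that every $\sigma_i$ equals $K$. Lemma C.1 gives the result for sufficiently small $\varepsilon$. □

## Appendix D Arbitrary update orders

### D.1 Tangent vector fields and the upper bound

A vector field $\vartheta$ is *tangent* to a subspace $L$ if $\vartheta(L)\subset L$.

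**Lemma D.1 (Correction by a gradient)** *Let $D\ge2$, let $L_1,\dots,L_N$ be proper subspaces of $\mathbb R^D$, and let $\theta$ be a 1-Lipschitz vector field with $\theta(0)=0$. There is $\Psi\in C^1(\mathbb R^D)$ such that $\theta-\nabla\Psi$ vanishes at zero, is tangent to every $L_j$, and has Lipschitz constant at most $(DN)^{5\cdot2^D}$.*

*Proof. Step 1: enlarging the family.* Adjoin $\{0\}$. For $m=D-1,\dots,1$ in turn, consider each member $L$ of dimension $m$ and each other member $L'$ of dimension at least $m$. Choose an orthonormal basis $v_1,\dots,v_m$ of $L$ that diagonalises the quadratic form $|\Pi_{L'}\,\cdot|^2$ on $L$. Adjoin the subspaces $L\cap v_a^\perp$.

If there are $t$ nonzero members before a round, there are at most $Dt^2$ afterwards. All members of dimension $m\ge1$ are present after $D-1-m$ rounds. Their number $N_m$ therefore satisfies

$$N_m+1\le(DN)^{2^{D-1-m}}.\tag{D1}$$

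*Step 2: correcting one subspace.* Let $\mathcal M$ consist of all members of dimension less than $m$ and some members of dimension $m$, including $L'$. Suppose that $\vartheta$ is $\lambda$-Lipschitz and tangent to every member of $\mathcal M\setminus\{L'\}$. We claim that

$$|\Pi_{L'}\vartheta(p)|\le2\lambda\operatorname{dist}(p,L)\qquad(p\in L',\ L\in\mathcal M\setminus\{L'\}).\tag{D2}$$

Let $q$ be the point of $L$ nearest to $p$, and take the basis chosen for $(L,L')$, which is empty if $L=\{0\}$. Tangency to $L\cap v_a^\perp$ gives $v_a^{\mathsf T}\vartheta(q-(v_a^{\mathsf T}q)v_a)=0$. Hence $|v_a^{\mathsf T}\vartheta(q)|\le\lambda|v_a^{\mathsf T}q|$. Since $\vartheta(q)\in L$ and the quadratic form is diagonal in this basis,

$$|\Pi_{L'}\vartheta(q)|\le\lambda|\Pi_{L'}q|\le\lambda|p-q|.$$

Adding $|\vartheta(p)-\vartheta(q)|\le\lambda|p-q|$ proves (D2).

Define the open cell

$$\Omega_{L'}=\{p:\operatorname{dist}(p,L')<\operatorname{dist}(p,L)\text{ for all }L\in\mathcal M\setminus\{L'\}\}.$$

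If $p\in L'$ and $q\notin\Omega_{L'}$, some other member $L$ satisfies $\operatorname{dist}(q,L)\le|p-q|$. Then $\operatorname{dist}(p,L)\le2|p-q|$, and (D2) gives

$$|\Pi_{L'}\vartheta(p)|\le4\lambda|p-q|.$$

We may therefore consistently set $g=\Pi_{L'}\vartheta$ on $L'$ and $g=0$ outside $\Omega_{L'}$.

Condition (2.1) holds with $M=10\lambda$. For two points of $L'$, the inner product vanishes and $g$ is $\lambda$-Lipschitz. For $p\in L'$ and $q\notin\Omega_{L'}$, the left-hand side is at most $2.4\lambda|p-q|^2$. For two points outside the cell, it is zero.

Theorem 2.2 gives a function $\psi_{L'}$ whose gradient is $10\lambda$-Lipschitz and vanishes outside $\Omega_{L'}$. This cell meets no other member of $\mathcal M$, so $\vartheta-\nabla\psi_{L'}$ is tangent to all of $\mathcal M$.

*Step 3: averaging.* Call a field a *correction* if it differs from $\theta$ by a gradient. Suppose that a $\lambda_0$-Lipschitz correction is tangent to all members of dimension less than $m$. We show by induction on $j$ that tangency to any $j$ members of dimension $m$ can be added, with constant

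$$\lambda_j=(1+10/j)\lambda_{j-1}.$$

Let $\mathcal M$ consist of the $j$ selected members and all members of lower dimension. For each selected $L'$, induction supplies a $\lambda_{j-1}$-Lipschitz correction $\vartheta_{L'}$ tangent to $\mathcal M\setminus\{L'\}$. Apply Step 2 and form

$$\frac1j\sum_{L'}\vartheta_{L'}-\frac1j\sum_{L'}\nabla\psi_{L'}.$$

This is a correction tangent to $\mathcal M$. The cells $\Omega_{L'}$ are open and pairwise disjoint. A segment joining two different cells contains a point in neither, where both corresponding gradients vanish. Hence $\sum_{L'}\nabla\psi_{L'}$ is still $10\lambda_{j-1}$-Lipschitz, which proves the recursion.

Since $1+10/j\le(1+1/j)^{10}$, treating all members of dimension $m$ multiplies the constant by at most $(N_m+1)^{10}$. Start with $\theta$, which is tangent to $\{0\}$, and treat $m=1,\dots,D-1$. By (D1), the final constant is at most $(DN)^{10\cdot2^{D-1}}$. □

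*Proof of Theorem 4.3, part 1.* Write $B^{-1/2}HB^{-1/2}=I+E$, and put

$$w_i=(I+E)^{1/2}z_i,\qquad v_i=(I+E)^{1/2}u_i,\qquad\theta(w,y)=\big(0,-E(I+E)^{-1/2}w\big).$$

The field $\theta$ on $\mathbb R^{2n}$ is $\sqrt2\delta$-Lipschitz. By (3.1), $\mathcal I$ is its line integral along the polygon with vertices $p_i=(w_i,y_i)$.

The subspaces $L_i=v_i^\perp\times u_i^\perp$ take at most $N$ values. After rescaling, Lemma D.1 gives $\theta=\vartheta+\nabla\Psi$, where $\vartheta$ vanishes at zero, is tangent to every $L_i$, and has Lipschitz constant at most

$$\lambda=\sqrt2\,\delta(2nN)^{5\cdot4^n}.$$

Put $h_i=(a_i^2+b_i^2)^{1/2}$. The $i$th edge $(a_iv_i,-b_iu_i)$ is orthogonal to $L_i$ and has length at most $\sqrt{3/2}\,h_i$. By (A1), (A2), and $|v_i|^2\ge1/2$, its midpoint is within $h_i/(\sqrt2\sigma_i)$ of $L_i$. Tangency gives $|\Pi_{L_i}\vartheta(p)|\le\lambda\operatorname{dist}(p,L_i)$ for every $p$. The integral of $\vartheta$ along the edge therefore has modulus at most

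$$\lambda h_i^2\left(\frac{\sqrt3}{2\sigma_i}+\frac34\right)\le\frac{2K\lambda h_i^2}{\sigma_i}.$$

By (3.2), these bounds sum to at most $5K\lambda$.

The field $\nabla\Psi$ is $2\lambda$-Lipschitz and vanishes at zero. Also $|p_i|^2=2W(z_i)+|y_i|^2\le5/2$. Thus $|\Psi(p_s)-\Psi(p_0)|\le5\lambda$. It follows that $|\mathcal I|\le10K\lambda$, and (3.3) gives the stated bound. □

### D.2 Emulating many directions with few coordinates

A *configuration* is a finite-dimensional real vector space $X$ with a finite family of subspaces. A *reduction* first closes the family under sums, and then replaces $X$ by a subspace $X_0$ and each member $L$ by $L\cap X_0$. A family has *cost at most $n$* if, up to isomorphism, it is contained in a configuration obtained by finitely many reductions from $\mathbb R^n$ with its coordinate axes.

In every configuration obtained in this way, the one-dimensional members span the space. Indeed, if this holds before a reduction, some sum $L_*$ of them is a complement of $X_0$. For each line $L$ in the family, $(L+L_*)\cap X_0$ is the image of $L$ under the projection onto $X_0$ with kernel $L_*$. These images span $X_0$.

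For an inner product $B$ on $X$ and a word $\mathbf L=(L_1,\dots,L_p)$, let $Q_B(\mathbf L)$ be the norm of $\Pi_{L_p}\cdots\Pi_{L_1}$. Both the projections and the norm are taken with respect to $B$.

**Lemma D.2 (Transfer to coordinates)** *Let $\mathbf L$ be a word in a family of cost at most $n$, let $(B,H)$ be a $\delta$-pair on its ambient space, and let $\varepsilon>0$. There are a $\delta$-pair $(B',H')$ on $\mathbb R^n$ and a coordinate block, with all $\sigma_i=1$ relative to $B'$, such that*

$$|Q_{B'}-Q_B(\mathbf L)|<\varepsilon,\qquad|Q_{H'}-Q_H(\mathbf L)|<\varepsilon.$$

*Proof.* We undo the reductions one at a time, each with arbitrarily small error. Write $X=X_0\oplus L_*$ as above, fix an inner product on $L_*$, and let $\pi$ be the projection onto $L_*$ with kernel $X_0$. A $\delta$-pair $(B,H)$ on $X_0$ extends to the $\delta$-pair

$$B_\mu=B\oplus\mu I,\qquad H_\mu=H\oplus\mu I.$$

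The map $I\oplus\sqrt\mu I$ is an isometry from $B_\mu$ to $B_1$, and from $H_\mu$ to $H_1$. As $\mu\to\infty$, the image of any subspace $L$ under this map converges to $(L\cap X_0)\oplus\pi(L)$. This follows by extending a basis of $L\cap X_0$ to one of $L$ and dividing the images of the added vectors by $\sqrt\mu$. The limiting projection is thus block diagonal, with first block $\Pi_{L\cap X_0}$.

Replace every letter $L\cap X_0$ by $L$, and append the letter $L_*$, whose projection is $I\oplus0$. As $\mu\to\infty$, both amplifications of the new word converge to those of the old word. Fix a large $\mu$. Each new letter is a sum of members of the preceding configuration. By Theorem 2.1, its projection can be approximated, for both inner products at once, by repeatedly cycling through those members.

After finitely many such operations, all letters are coordinate axes. A stage with $\sigma_i=1$ is the required projection for $B'$. For $H'$, it is a relaxed projection with $|r|<1$, whose powers converge to the required projection. Repeating each stage sufficiently often completes the proof. □

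**Lemma D.3 (Linear images)** *Suppose that a family $\mathcal F$ in $\mathbb R^d$ has cost at most $n$, and let $g_1,\dots,g_p:\mathbb R^d\to\mathbb R^{d'}$ be linear. Then $\{g_jL:L\in\mathcal F,\ 1\le j\le p\}$ has cost at most $n+(p+1)d'$.*

*Proof.* Carry $(p+1)d'$ additional coordinate axes through the reductions that produce $\mathcal F$. This gives a configuration with variables $(v,w,w_1,\dots,w_p)\in\mathbb R^d\oplus(\mathbb R^{d'})^{p+1}$. Its sums include the subspaces $\{v\in L,\ w=0\}$ and $\{w_j=0\}$.

Reduce to $\{w_j=w-g_jv\text{ for all }j\}$, with coordinates $(v,w)$. The subspaces above become $L\oplus0$ and the graph of $g_j$. Their sum intersects $\{v=0\}$ in $0\oplus g_jL$, so one more reduction suffices. □

*Proof of Theorem 4.3, part 2.* Let $\mathcal G_M$ be the family of lines in $\mathbb R^2$ spanned by $(1,j/M)$ for $0\le j<M$. The family $\mathcal G_2$ has cost at most two. Apply Lemma D.3 to $\mathcal G_M$ with

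$$g_1(x,y)=(x,0,y),\qquad g_2(x,y)=(0,x,y/M).$$

The span of $(1,0,j/M)$ and $(0,1,j'/M^2)$ meets $\{x_1=x_2\}$ in the line through $(1,1,(jM+j')/M^2)$. Thus $\mathcal G_{M^2}$ costs at most nine more than $\mathcal G_M$. For $M=2^{2^\ell}$, the cost of $\mathcal G_M$ is at most $2+9\ell$.

Apply Lemma D.3 again with eight maps into $\mathbb R^3$. Each is a rotation by $0$, $\pi/4$, $\pi/2$, or $3\pi/4$, followed by $(x,y)\mapsto xe_1+ye_3$ or $(x,y)\mapsto xe_2+ye_3$. The resulting family has cost at most $29+9\ell\le n$. Surplus coordinates can be removed by an initial reduction.

In each of the two planes, the lines have angles

$$0=\varphi_0<\dots<\varphi_{4M}=\pi,\qquad\varphi_j-\varphi_{j-1}\le1/M,$$

and the set of lines is invariant under rotation by $\pi/2$. In particular, the family contains the three axes. In the plane of $e_1,e_3$, project successively along the lines with angles $\varphi_j+\pi/2$ for $j=1,\dots,4M$. This is a half-turn with $K=1$ and

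$$\gamma=\prod_j\cos(\varphi_j-\varphi_{j-1})\ge\exp\Big(-\sum_j(\varphi_j-\varphi_{j-1})^2\Big)\ge e^{-\pi/M}.$$

Form the block of Appendix A.2 with $m=4M$, $k=M$, and $s=8M^2+4$. All its directions belong to the family, and $M\le\Lambda_s=\sqrt s\le3M$. Lemma A.1, with $c_0=e^{-\pi}/3$, gives a $\delta$-pair $(I_3,H)$ for which

$$Q_{I_3}=0,\qquad Q_H\ge c\min\{1,M\delta\}.$$

Every direction used satisfies $d^{\mathsf T}Hd=1$, so the stages are orthogonal projections for $H$ as well. Lemma D.2, with sufficiently small $\varepsilon$, transfers the example to coordinate directions in $\mathbb R^n$. □

## Appendix E Perturbation of the steps

*Proof of Proposition 5.1.* Take $B=H$, and use primes for the quantities belonging to $\tau'$. For unit vectors $z_0'$ and $y_s$, let $z_i'=A_i'z_{i-1}'$ and $y_{i-1}=A_iy_i$. Telescoping gives

$$y_s^{\mathsf T}(S'-S)z_0'=\sum_i(r_i'-r_i)(u_i^{\mathsf T}y_i)(u_i^{\mathsf T}z_{i-1}').$$

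Put $\rho=\max_i|\log(\tau_i/\tau_i')|$. Since $1-r_i^2=4\sigma_i/(1+\sigma_i)^2$,

$$\frac{|r_i'-r_i|}{\sqrt{(1-r_i^2)(1-r_i'^2)}}=\frac{|\sigma_i-\sigma_i'|}{2\sqrt{\sigma_i\sigma_i'}}\le\sinh\frac\rho2.$$

The sums $\sum_i(1-r_i^2)(u_i^{\mathsf T}y_i)^2$ and $\sum_i(1-r_i'^2)(u_i^{\mathsf T}z_{i-1}')^2$ are the total decreases in squared norm along the two trajectories, so each is at most one. The Cauchy–Schwarz inequality yields $\|S'-S\|\le\sinh(\rho/2)$.

Divide the segment from $\log\tau$ to $\log\tau'$ into $j$ equal parts. Then $\|S'-S\|\le j\sinh(\rho/(2j))$, and letting $j\to\infty$ proves the bound. For $n=s=1$, the amplification is $|\tanh(\frac12\log\sigma_1)|$, so the constant cannot be reduced. □
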